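# A Cube-Root Law for the Number of Records in Continuous Simulated Annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pure Adaptive Search maximizes a 1-Lipschitz function on a convex body of diameter $D$ in $\mathbb R^d$ to accuracy $\varepsilon$ with an expected $O(d\ln(D/\varepsilon))$ record values. Romeijn and Smith designed the adaptive cooling schedule of Hide-and-Seek to inherit this property. We show that it does not, and we determine what holds instead. With uniform directions and a start at distance at least $\varepsilon$ from the boundary, the worst-case expected number of records on any fixed convex polytope of dimension $d\ge3$ is $\varepsilon^{-d/3}$, up to logarithmic factors. At temperature zero it is of order $\varepsilon^{-d}$. On any convex body of dimension $d\ge4$, the exponent for the adaptive schedule lies between $d/3-1/3$ and $d/3+1/6$. On the unit ball, at any sufficiently small fixed accuracy, both schedules can set a number of records that is exponential in $d$.

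**Key words.** Continuous simulated annealing, adaptive cooling, record values, reversible random walks, worst-case complexity

## 1. Introduction

We study the problem

$$\max f(x)\quad\text{subject to } x\in S, \tag{P}$$

where $S\subset\mathbb R^d$ is a convex body of diameter $D$ and $f$ is 1-Lipschitz with maximum $f^*$. A search method sets a *record* whenever it finds a point better than all earlier ones. We ask how many records are set before a value of at least $f^*-\varepsilon$ is found.

What is known concerns two kinds of methods:

- idealized methods, which sample exactly from a prescribed distribution;
- implementable methods, which take one step of a random walk at a time.

For the first kind the answer is linear in the dimension. Pure Adaptive Search needs at most $1+d\ln(D/\varepsilon)$ records on average (Zabinsky and Smith, 1992), and a linear bound persists for exact Boltzmann sampling (Romeijn and Smith, 1994b). For the second kind, Zabinsky *et al.* (1993) obtained a linear number of records for Improving Hit-and-Run on a class of problems with ellipsoidal level sets.

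Hide-and-Seek (Romeijn and Smith, 1994a) is of the second kind. It filters Hit-and-Run candidates through the Metropolis criterion, and it converges whenever the temperature tends to zero (Bélisle, 1992). In order to imitate Pure Adaptive Search, Romeijn and Smith made the temperature proportional to the gap between $f^*$ and the current record. For this schedule, and for temperature zero, they observed a linear number of records on a test problem. They concluded that the linear complexity appears to be inherited.

We show that this fails for (P). Take uniform directions and a start at distance at least $\varepsilon$ from the boundary. On every fixed polytope with $d\ge3$, the worst-case expected number of records as $\varepsilon\to0$ is

$$\varepsilon^{-d/3+o(1)}\ \text{ under the adaptive schedule},\qquad \Theta(\varepsilon^{-d})\ \text{ at temperature zero.}$$

Pure Random Search needs of order $\varepsilon^{-d}$ iterations in the worst case. Exact sampling gives the logarithm of this number of records, whereas Hide-and-Seek gives its cube root.

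We know of no earlier superlinear lower bound on the number of records of Hide-and-Seek. Nor do we know of an upper bound for all Lipschitz objectives that improves on the number of iterations. Lower bounds for related methods (e.g. Jägersküpper, 2007, and Chen *et al.*, 2023) count iterations. Such bounds say nothing about records, since Pure Random Search is slow and yet sets few. Our hard problems lead the algorithm along a long path, an idea familiar in evolutionary computation (Horn *et al.*, 1994). At positive temperature the algorithm diffuses along the path and also jumps across it, and the balance between these effects produces the exponent $d/3$.

Section 2 treats the records of finite reversible walks whose conductances change with the record. Section 3 derives the upper bounds, and Section 4 constructs the hard problems. Section 5 lists what remains open.

## 2. Records of Reversible Random Walks

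### 2.1. WALKS DRIVEN BY THEIR RECORD

For $i=1,\dots,n$ let $c_i$ be a symmetric nonnegative matrix on $\{0,\dots,n\}$ whose graph is connected. Assume that there are numbers $0<\gamma_1\le\dots\le\gamma_n$ with

$$c_{i-1}\le c_i\le(\gamma_i/\gamma_{i-1})\,c_{i-1}. \tag{1}$$

Consider the walk that moves from $x$ to $y$ with probability proportional to $c_i(x,y)$, where $i$ is the smallest state visited so far, and that stops at $0$. A state is a *record* if it is visited before any smaller state. The records form a decreasing Markov chain. Its transition probability $K(i,j)$ is the probability that the $c_i$-walk started at $i$ first enters $\{0,\dots,i-1\}$ at $j$.

All test functions $u,v$ in this section vanish at $0$. Put

$$\partial v(i)=v(i)-\sum_jK(i,j)v(j),\qquad \mathcal E_i(v)=\tfrac12\sum_{x,y}c_i(x,y)(v(x)-v(y))^2,$$

$$H_i(v)=\min\{\mathcal E_i(u):u=v\text{ on }\{0,\dots,i\}\}.$$

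Thus $H_n=\mathcal E_n$. For constant conductances the next lemma is Gaussian elimination of the Laplacian, whose probabilistic reading is classical (see Grassmann *et al.*, 1985).

**LEMMA 2.1.** *There are numbers $\delta_i$ with $\sum_{j<i}c_i(i,j)\le\delta_i\le\sum_jc_i(i,j)$ such that, for all $v$ and $b$,*

$$\frac{H_b(v)}{\gamma_b}\le\sum_{i=1}^b\frac{\delta_i\,(\partial v(i))^2}{\gamma_i}.$$

*Equality holds if $c_i$ and $\gamma_i$ do not depend on $i$.*

*Proof.* Let $u$ agree with $v$ below $i$ and be $c_i$-harmonic elsewhere, so that $u(i)=v(i)-\partial v(i)$. Let $\chi$ vanish below $i$, equal $1$ at $i$, and be $c_i$-harmonic above $i$. Put $\delta_i=\mathcal E_i(\chi)$. The lower bound on $\delta_i$ is immediate, and the upper bound follows by comparing $\chi$ with the indicator of $i$.

The minimum $H_i(v)$ is attained at $u+\partial v(i)\chi$. The functions $u$ and $\chi$ are $\mathcal E_i$-orthogonal, because $u$ is harmonic on the support of $\chi$. Hence

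$$H_i(v)=\mathcal E_i(u)+\delta_i(\partial v(i))^2.$$

For $i=1$ we have $u=0$. For $i>1$, the minimality of $u$ and (1) give $\mathcal E_i(u)\le(\gamma_i/\gamma_{i-1})H_{i-1}(v)$, with equality in the constant case. The lemma follows by induction. □

### 2.2. BOUNDS ON THE NUMBER OF RECORDS

**LEMMA 2.2.** *Suppose that $c_i=c$ and $\sum_{j<i}c(i,j)\ge\delta>0$ for all $i\ge1$. Then, for every $v\ne0$, the walk started at $n$ has on average at least $\delta v(n)^2/\mathcal E_n(v)$ nonzero records.*

*Proof.* Let $p_i$ be the probability that $i$ is a record. Summing the increments of $v$ along the records gives $v(n)=\sum_{i\ge1}p_i\,\partial v(i)$. By Cauchy–Schwarz and Lemma 2.1,

$$v(n)^2\le\mathcal E_n(v)\sum_{i\ge1}p_i^2/\delta_i\le\mathcal E_n(v)\sum_{i\ge1}p_i/\delta.\qquad\square$$

We return to general $c_i$. Let $U\subset\{1,\dots,n\}$ be an interval and let $F\subset U$. Suppose that $c$ is a symmetric matrix, with energy $\mathcal E$, such that

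$$c\le c_i\le \mathrm e\,c\quad\text{and}\quad\gamma_j\le \mathrm e\,\gamma_i\qquad\text{for all } i,j\in U.$$

Write $m(x)=\sum_yc(x,y)$, $m(F)=\sum_{x\in F}m(x)$ and $\|v\|_I^2=\sum_{x\in I\cap F}m(x)v(x)^2$.

**PROPOSITION 2.3.** *Let $h,t\ge1$. Assume that $\|v\|_U^2\le \mathrm e^h\mathcal E(v)$ for all $v$, and that $\|v\|_U^2\le t\,\mathcal E(v)$ on a subspace of codimension at most $k$. Then there are at most $kh+1$ functions $v_l\ge0$ with $\mathcal E_n(v_l)\le m(F)\gamma_n/\gamma_1$ such that, from any state $x$, the expected number of records in $F$ is at most*

$$kh+10\sqrt t\,\sum_l\ln(1+v_l(x)).$$

*Proof.* Call an interval $I\subset U$ *good* if $\|u\|_I^2\le \mathrm e\,t\,\mathcal E(u)$ for every $u$ vanishing below $I$, and *bad* otherwise. Scan $U$ upwards, closing the current interval as soon as it becomes bad. This gives bad intervals $J_1<\dots<J_s$. Apart from their $s$ top states, $U$ is a union of at most $s+1$ good intervals.

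We claim that $s\le kh$. Choose $u_l$ vanishing below $J_l$ with $\|u_l\|_{J_l}=1$ and $\mathcal E(u_l)<1/(\mathrm et)$. The functions $u_{l+1},\dots,u_s$ vanish on $J_l$, so $u_l$ has $\|\cdot\|_U$-distance at least $1$ from their span. The Gram determinant of $u_1,\dots,u_s$ for $\|\cdot\|_U^2$ is therefore at least $1$. By Hadamard's inequality, their Gram determinant for $\mathcal E$ is at most $(\mathrm et)^{-s}$.

On the span of the $u_l$, the eigenvalues of $\|\cdot\|_U^2$ relative to $\mathcal E$ thus have product at least $(\mathrm et)^s$. At most $k$ of them exceed $t$, and none exceeds $\mathrm e^h$. Hence $(\mathrm et)^s\le t^s\mathrm e^{kh}$, which proves the claim.

Now let $I$ be good, with top state $b$, and let $R_I$ count the records in $I\cap F$. Put

$$\lambda=1/(10\sqrt t),\qquad v(x)=E_x(1-\lambda)^{-R_I}-1.$$

Then $v$ vanishes below $I$, and conditioning on the next record gives $\partial v=\lambda(1+v)1_{I\cap F}$. Apply goodness to the minimizer defining $H_b(v)$, and then Lemma 2.1:

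$$\|v\|_I^2\le \mathrm e\,t\,H_b(v)\le \mathrm e^3t\lambda^2\|1+v\|_I^2\le\tfrac14\|1+v\|_I^2.$$

It follows that $\|1+v\|_I^2\le4m(F)$. A second use of Lemma 2.1 yields

$$\mathcal E_n(v)\le4\mathrm e\lambda^2m(F)\gamma_n/\gamma_1\le m(F)\gamma_n/\gamma_1.$$

Finally, $\lambda E_xR_I\le\ln(1+v(x))$ by Jensen's inequality. Sum over the good intervals, and add $s$ for the top states. □

## 3. Upper Bounds for Hide-and-Seek

### 3.1. THE ALGORITHM

Let $d\ge2$. Write $|A|$ for Lebesgue measure, $\Delta=f^*-f$, $S_\varepsilon=\{\Delta\le\varepsilon\}$ and $G_n=\min_{k\le n}\Delta(X_k)$.

Given $X_n$, Hide-and-Seek draws a line through $X_n$ with uniform direction, and then a uniform candidate $Y$ on its intersection with $S$. It moves to $Y$ with probability $\min\{1,\mathrm e^{(f(Y)-f(X_n))/T_n}\}$, and otherwise stays. At temperature zero it accepts only improvements. The candidate distribution $Q(x,\cdot)$ has the symmetric density

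$$q(x,y)=\frac{2}{d\,\omega_d\,\|x-y\|^{d-1}\ell(x,y)},\qquad \|x-y\|\le\ell(x,y)\le D, \tag{2}$$

where $\omega_d$ is the volume of the unit ball and $\ell(x,y)$ is the length of the chord through $x$ and $y$.

The *adaptive schedule* is $T_n=G_n/\alpha$ with $0<\alpha<\infty$. In schedule C1 of Romeijn and Smith (1994a), $2\alpha$ is a fixed percentile of the chi-squared distribution with $d$ degrees of freedom, so $\alpha\sim d/2$. Their schedule C5, temperature zero, corresponds to $\alpha=\infty$. Define

$$R=\#\{n\ge1:G_n<G_{n-1},\ G_{n-1}>\varepsilon\},\qquad \mathcal R_\alpha(S,\varepsilon)=\sup E R.$$

The supremum is over 1-Lipschitz $f$ and starting points $x_0\in S$ at distance at least $\varepsilon$ from $\partial S$.

The constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on $S$ and $\alpha$. For the rest of this section $\alpha<\infty$, $\varepsilon$ is small in terms of $S$ and $\alpha$, and $g_0=\Delta(x_0)\in(\varepsilon,D]$.

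### 3.2. REDUCTION TO A FINITE WALK

To obtain (1), we truncate the Boltzmann weights. Put $\Lambda=(d+3)^2\ln(1/\varepsilon)$ and

$$w_g(x)=\mathrm e^{-\min\{\alpha\Delta(x)/g,\ \Lambda\}},\qquad c_g(x,y)=q(x,y)\min\{w_g(x),w_g(y)\},$$

$$m_g(x)=\int c_g(x,y)\,dy\le1,\qquad\mathcal E_g(v)=\tfrac12\iint c_g(x,y)(v(x)-v(y))^2\,dx\,dy.$$

Then

$$c_g\le c_{g'}\le(g'/g)^\Lambda c_g\qquad\text{for } g\le g'. \tag{3}$$

The *truncated algorithm* accepts with probability $\min\{1,w_{G_n}(Y)/w_{G_n}(X_n)\}$. Let $\tilde R$ be its record count.

**LEMMA 3.1.** $ER\le E\tilde R+C$.

*Proof.* The set $S_\varepsilon$ contains a copy of $S$ scaled by $\varepsilon/D$. By (2), each iteration enters it with probability $\gtrsim\varepsilon^d$. The iterations after time $n=\lceil\varepsilon^{-d-1}\rceil$ therefore contribute at most $C$ to $ER$.

Run both algorithms with the same random numbers. They agree until the truncated one accepts a *deep* point, meaning a point $y$ with $\alpha\Delta(y)\ge\Lambda G_k$ at the current time $k$. It suffices to show that this happens by time $n$, and before $S_\varepsilon$ is reached, with probability $\lesssim1/n$.

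From the start or from a record $x$, with $g=\Delta(x)>\varepsilon$, the truncated algorithm follows the Metropolis chain for $w_g$ until the next record. During $n$ steps this chain stays in $\{\Delta\le2g\}$, which contains no deep point, until it makes a move longer than $\varepsilon/n$. Since $w_g\gtrsim1$ on this set, (2) shows that on the event that step $k$ is the first such move, the new position has subprobability density $\lesssim(n/\varepsilon)^dw_g$. This bound persists at later steps, because $w_g$ is invariant.

Deep points have $w_g=\mathrm e^{-\Lambda}$. Sum over the time of the last record, over $k$, and over the time of the deep visit. The probability in question is then $\lesssim n^3(n/\varepsilon)^d\mathrm e^{-\Lambda}\lesssim1/n$. □

Fix $g\in[\varepsilon,g_0)$, and let

$$U_g=\{g<\Delta\le g\,\mathrm e^{1/\Lambda}\}\subset\{\Delta\le2g\}.$$

For $t\ge1$, say that a Borel set $F\subset U_g$ has *type* $(k,t)$ if

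$$\int_Fm_gv^2\le t\,\mathcal E_g(v)$$

on a subspace of codimension at most $k$ of the bounded Borel functions on $S$.

**LEMMA 3.2.** *If $F$ has type $(k,t)$, the expected number of records of the truncated algorithm in $F$ is $\lesssim(k+1)\sqrt t\,\Lambda^3$.*

*Proof.* Let $\mu$ be the density of the first position different from $x_0$. Chords through $x_0$ have length at least $2\varepsilon$, so $\mu(y)\lesssim\varepsilon^{-1}\mathrm e^\Lambda\|y-x_0\|^{1-d}$. Jensen's inequality gives

$$\int\mu\ln\mu\le d\ln\int\mu^{1+1/d}\lesssim\Lambda.$$

If $v$ vanishes on $S_\varepsilon$, the pairs with one point in $S_\varepsilon$ give $\mathcal E_{g'}(v)\gtrsim\varepsilon^d\mathrm e^{-\Lambda}\int v^2$ for every $g'$. Hence

$$\int v^2\le \mathrm e^{2\Lambda}\mathcal E_{g'}(v). \tag{4}$$

Let $A_0=S_\varepsilon$. Cut the rest of $S$ by $F$, by $U_g$ and by a dyadic grid, and discard null cells. Choose a point $z_i$ in each remaining cell $A_i$, and number the cells so that $\Delta(z_1)\le\dots\le\Delta(z_n)$. Put

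$$g_i=\min\{g_0,\Delta(z_i)\},\qquad\gamma_i=g_i^\Lambda,\qquad c_i(j,l)=\iint_{A_j\times A_l}c_{g_i},\qquad c(j,l)=\iint_{A_j\times A_l}c_g.$$

Identify functions on $\{0,\dots,n\}$ with step functions on $S$. The cells of $U_g$ form an interval. By (3) and (4), Proposition 2.3 applies with $h=2\Lambda$, and its functions satisfy $\int v_l^2\le \mathrm e^{2\Lambda}|S|(D/\varepsilon)^\Lambda$. By Jensen's inequality again,

$$\int\mu\ln(1+v_l)\le\ln\int(1+v_l)+\int\mu\ln\mu\lesssim\Lambda^2.$$

The asserted bound therefore holds for the finite walk started from $\mu$, uniformly in the grid.

It remains to refine the grid. Omitting rejected steps, the expected number of records of the truncated algorithm in $F$ is at most

$$\sum_{j\ge0}\int 1\{y_j\in F,\ \Delta(y_j)<\Delta(y_l)\ \forall l<j\}\ \mu(y_0)\prod_{l<j}\frac{c_{b_l}(y_l,y_{l+1})}{m_{b_l}(y_l)}\,dy_0\cdots dy_j,$$

where $b_l=\min\{g_0,\Delta(y_0),\dots,\Delta(y_l)\}$. The expectation for the finite walk has the same form. In it the cell order replaces the order of $\Delta$, the $b_l$ are computed from the points $z_i$, and $c_{b_l},m_{b_l}$ are replaced by their cell averages.

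These averages converge almost everywhere, by martingale convergence for rational parameters and by (3) for all parameters. Strict inequalities between values of $\Delta$ are respected by all sufficiently fine grids. Fatou's lemma completes the proof. □

### 3.3. THE GEOMETRY OF THE FEASIBLE REGION

Let $V=\int w_g$. Since $|S_g|\gtrsim g^d$, we have $g^d\lesssim V\le|S|$. We use repeatedly that $w_g\gtrsim1$ on $\{\Delta\le4g\}$.

By (2), $c_g(x,y)\gtrsim w_g(x)w_g(y)$, and so

$$\int_{U_g}v^2\lesssim V^{-1}\mathcal E_g(v)\qquad\text{whenever }\int w_gv=0. \tag{5}$$

**LEMMA 3.3.** *The set $U_g$ has type $(1,C/V)$ and also type $(CVg^{-d},C/g)$.*

*Proof.* The first claim is (5). For the second, take a maximal $g$-separated subset of $U_g$, and intersect the balls of radius $g$ around its points with $S$. These sets cover $U_g$, have bounded overlap, have volume $\asymp g^d$, and lie in $\{\Delta\le3g\}$. Their number is thus $\lesssim Vg^{-d}$. Within each of them $c_g\gtrsim g^{1-d}$. If $v$ has integral zero over each, then $\mathcal E_g(v)\gtrsim g\int_{U_g}v^2$. □

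On a polytope we do better by separating the points from which the walk seldom moves. Put $p=Vg^{-2d/3}$ and $F=\{x\in U_g:m_g(x)>p\}$.

**LEMMA 3.4.** *If $S$ is a polytope, then $U_g\setminus F$ has type $(1,Cg^{-2d/3})$ and $F$ has type $(Cg^{-d/3},C)$.*

*Proof.* The first claim follows from (5). For the second we may assume that $p<1$, since otherwise $F$ is empty. Let $a_1,a_2,\dots$ be the signed distances to the facet hyperplanes, positive inside $S$. Let $r(x)$ be the second smallest of the numbers $a_l(x)$. A chord through an interior point $x$ ends on two different facets, so its length is at least $r(x)$.

*Step 1: points near two facets.* Let $L$ be a large constant. Until we fix it, the implied constants do not depend on it. Put $\rho=g/(L(L+1))$. Suppose that $0<r=r(x)\le(L+1)\rho$, and let $i\ne j$ be indices with $a_i(x)\le a_j(x)=r$, ties being broken by a fixed rule. Define

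$$Y(x)=\{y:\|y-x\|\le Lr,\quad 0\le a_j(y)\le r/2,\quad a_l(y)\ge\beta Lr\ \ \forall l\ne j\}\subset S.$$

Here $\beta>0$ is chosen so that each facet $j$ contains a $(d-1)$-dimensional disc on which $a_l\ge4D\beta$ for all $l\ne j$. We take $L\ge2$ with $\beta L\ge2$.

Shrink this disc towards $x$ by the factor $Lr/(2D)\le1$. Then translate it along the normal of facet $j$ to each height $a_j\in[0,r/2]$, which moves it by at most $r$. The resulting cylinder lies in $Y(x)$, so $|Y(x)|\gtrsim L^{d-1}r^d$.

For $y\in Y(x)$ we have $a_j(2y-x)\le0$ and $a_i(2x-y)\le0$. Thus $\ell(x,y)\le3Lr$, and

$$q(x,y)\gtrsim(Lr)^{-d}\gtrsim\frac1{L\,|Y(x)|}. \tag{6}$$

Now let

$$Z=\{0<r\le\rho,\ \Delta\le2g+Lr\},\qquad W_0=\{\rho<r\le(L+1)\rho,\ \Delta\le3g\}.$$

If $x\in Z$ and $y\in Y(x)$, then $2r(x)\le r(y)\le(L+1)r(x)$ and $\Delta(y)\le2g+2Lr(x)$. Hence $Y(x)\subset Z\cup W_0$.

Fix $y,i,j$ and put $u=a_i(y)/L$. Any $x\in Z$ with these indices and with $y\in Y(x)$ has $u/2\le r(x)\le u/\beta$. It therefore lies within $Lu/\beta$ of $y$ and within $u/\beta$ of both hyperplanes. For large $L$ these hyperplanes cannot be parallel, because $\rho\le D/L^2$. So the set of such $x$ has volume $\lesssim L^{d-2}u^d$. Summing over $i,j$ gives

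$$\int_Z\frac{1\{y\in Y(x)\}}{|Y(x)|}\,dx\lesssim\frac1L.$$

Fix $L$, depending only on $S$, so that this integral is at most $1/4$ for every $y$.

Average the inequality $v(x)^2\le2(v(x)-v(y))^2+2v(y)^2$ over $y\in Y(x)$ and integrate over $Z$. With (6) this gives

$$\int_Zv^2\le C\mathcal E_g(v)+\tfrac12\int_{Z\cup W_0}v^2.$$

For $x\in W_0$ the set $Y(x)$ lies in $\{\Delta\le4g\}$, so (6) also gives $m_g(x)\gtrsim1$. Consequently

$$\int_Zv^2\lesssim\mathcal E_g(v)+\int_{W_0}m_gv^2. \tag{7}$$

*Step 2: the remaining points.* On $W=W_0\cup(F\setminus Z)$ we have, almost everywhere, $r>\rho$, $\Delta\le3g$ and $m_g\gtrsim p$. Put

$$c'(x,y)=c_g(x,y)1\{\|x-y\|\ge\rho/4\},\qquad m'(x)=\int c'(x,y)\,dy,\qquad b(y)=\int_Wc'(x,y)\,dx.$$

Every chord through $x\in W$ extends at least $\rho/2$ on one side. A candidate at distance in $[\rho/4,\rho/2]$ is thus at least half as likely as one at distance below $\rho/4$, and it lies in $\{\Delta\le4g\}$. Hence $m'\gtrsim m_g\gtrsim p$ on $W$. Also $c'(x,y)\lesssim g^{-d}w_g(y)$, by (2).

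Define $\Pi:L^2(W,m')\to L^2(S,b)$ by $\Pi v(y)=b(y)^{-1}\int_Wc'(x,y)v(x)\,dx$. Its squared Hilbert–Schmidt norm is

$$\int_S\int_W\frac{c'(x,y)^2}{m'(x)b(y)}\,dx\,dy\lesssim\frac{g^{-d}}p\int_S w_g=g^{-d/3}.$$

So $\|\Pi v\|^2\le\|v\|^2/2$ on a subspace of codimension $\lesssim g^{-d/3}$. Since a mean minimizes squared deviation,

$$\|v\|^2-\|\Pi v\|^2=\int_S\int_Wc'(x,y)(v(x)-\Pi v(y))^2\,dx\,dy\le2\mathcal E_g(v).$$

On that subspace, therefore, $\int_Wm_gv^2\lesssim\mathcal E_g(v)$. Together with (7) this proves the lemma. □

**THEOREM 3.5.** *Let $d\ge2$ and $0<\alpha<\infty$. For small $\varepsilon$,*

$$\mathcal R_\alpha(S,\varepsilon)\lesssim\varepsilon^{-s}\ln^4(1/\varepsilon),$$

*where $s=d/3$ if $S$ is a polytope, and $s=d/3+1/6$ for any convex body $S$.*

*Proof.* By Lemma 3.2, the truncated algorithm sets on average $\lesssim\Lambda^3g^{-s}$ records in $U_g$. For a polytope this follows from Lemma 3.4. In general it follows from Lemma 3.3 and the inequality

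$$\min\{V^{-1/2},Vg^{-d-1/2}\}\le g^{-(d+1/2)/3}.$$

The sets $U_g$ with $g=\varepsilon \mathrm e^{j/\Lambda}<g_0$, $j\ge0$, contain all counted records but the last. Sum the geometric series and apply Lemma 3.1. □

## 4. Hard Test Problems

### 4.1. PATHS OF BALLS

Given points $z_0,\dots,z_N$, let $B_i$ and $C_i$ be the closed balls around $z_i$ of radii $2\rho$ and $\rho$. We call $C_i$ a *core*. The points form an $(N,\rho,a)$-*path* if the $B_i$ are disjoint subsets of $S$ and there is a $\theta>0$ such that, for all $i$ and all $x\in B_i$:

(i) $q(x,y)\ge a\theta/|C_0|$ whenever $y\in C_j$ and $|i-j|=1$;

(ii) $\sum_j(1+(i-j)^2)\,Q(x,B_j)\le\theta$.

These conditions force $a\le1$.

The next result covers every schedule $T_n=\psi(G_n)$ in which $\psi$ is either identically zero, or positive and continuous on $(0,\infty)$. Write $\mathcal R_\psi$ for the corresponding worst case.

**PROPOSITION 4.1.** *If $S$ contains an $(N,\rho,a)$-path with $\rho\ge2\varepsilon$ and $\rho\ge4d\,\psi(2\varepsilon)\ln(D/\rho)$, then*

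$$\mathcal R_\psi(S,\varepsilon)\ge3^{-7}a^{16}N-2.$$

*Proof.* We may assume that $N\ge3$. For $0<\eta<\rho/N$ take $f=-\Delta$, where

$$\Delta(x)=\min\Big\{\|x-z_0\|,\ \ 2\varepsilon+\rho,\ \ \min_{0\le i\le N}\big(2\varepsilon+i\eta+\operatorname{dist}(x,C_i)\big)\Big\}.$$

This function is 1-Lipschitz, with $f^*=0$. We have $\Delta\le2\varepsilon+i\eta$ on $C_i$, and $\Delta\ge2\varepsilon+i\eta$ on $B_i$ for $i\ge1$. Outside $\Omega=\bigcup B_i$ we have $\Delta=2\varepsilon+\rho$. Let $I(x)=i$ for $x\in B_i$.

If $\psi\equiv0$, start at $z_N$. The algorithm stays in $\Omega$. Until the time $\tau$ at which it enters $B_0$, each iteration sets a record with probability at least $a\theta$, by (i). It changes $I$ by at most $\theta$ on average, by (ii). Hence $ER\ge a\theta E\tau\ge aN$.

Now suppose that $T=\psi(2\varepsilon)>0$. Let $u_i$ be the uniform distribution on $C_i$, and start from $u_N$. This is permitted because $\mathcal R_\psi$ is a supremum over starting points. An *advance* is a move into a core whose index is smaller than that of every core visited before.

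*Step 1: freezing the temperature.* Before $C_0$ is entered, $G_n\in[2\varepsilon,2\varepsilon+N\eta]$. Let $\eta\to0$. Up to and including that entrance, the acceptance probabilities converge uniformly to those of the Metropolis chain with weight

$$w(x)=\exp\big(-\min\{\rho,\operatorname{dist}(x,\textstyle\bigcup C_i)\}/T\big).$$

On a fixed finite trajectory, every advance is a counted record once $\eta$ is small. Letting first $\eta\to0$ and then the time horizon tend to infinity, we find that $\mathcal R_\psi$ is at least the expected number of advances of the $w$-chain.

*Step 2: confinement.* By (2), the $w$-chain enters $C_0$ at each step with probability at least $\kappa=(2/d)(\rho/D)^d$. By reversibility, its expected time outside $\Omega$ before entering $C_0$ equals

$$\frac1{|C_0|}\int_{S\setminus\Omega}w(y)\,E_y[\text{visits to }C_N\text{ before }C_0]\,dy\le\frac{|S|\,\mathrm e^{-\rho/T}}{|C_0|\,\kappa}\le\frac1N.$$

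The last inequality holds because $\mathrm e^{-\rho/T}\le(\rho/D)^{4d}$, while $N$, $|S|/|C_0|$ and $d/2$ are each at most $(D/\rho)^d$. There are at most $N$ advances. Rejecting all candidates outside $\Omega$ therefore changes their expected number by at most $1$.

Let $P_0$ be the kernel of the confined chain. By (ii) it moves with probability at most $\theta$. Thus $P=\mathrm{Id}+(P_0-\mathrm{Id})/\theta$ is a Markov kernel on $\Omega$, reversible for $w$, which differs from $P_0$ only in its holding times. Moves into cores are always accepted, so for $x\in B_i$

$$P(x,\cdot)\ge a\,u_j\quad(|i-j|=1),\qquad\int(I(y)-i)^2P(x,dy)\le1. \tag{8}$$

From now on $X$ is the $P$-chain and $A$ is its number of advances. It suffices to show that $EA+1\ge3^{-7}a^{16}N$.

*Step 3: regeneration.* We use a symmetric form of the splitting technique (see Nummelin, 1984). By (8), $P^2(x,\cdot)\ge a^2u_j$ for $x\in B_i$ and $j\in\{i,i-2\}$, $j\ge0$. In particular

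$$P^2(x,\cdot)\ge M(x,\cdot):=a^2\sum_i1_{C_i}(x)u_i.$$

Using independent coins, *mark* the time $2k+2$ with probability $(dM/dP^2)(X_{2k},X_{2k+2})$. Mark time $0$ as well. At a marked time the position is redrawn uniformly from a core. The indices $J_0=N,J_1,\dots$ at the marked times therefore form a Markov chain, with transition probabilities

$$\pi(i,j)=\frac{a^2}{|C_0|}\sum_{k\ge0}\big\langle1_{C_i},(P^2-M)^k1_{C_j}\big\rangle_{L^2(w)}.$$

Both $P$ and $M$ are self-adjoint, so $\pi$ is symmetric. Moreover $\pi(i,i-2)\ge a^4$.

From any even time, a mark occurs within four steps with probability at least $a^4$. Let $\zeta\ge1$ be the waiting time from a stopping time $\tau$ to the next mark. Conditionally on the past at $\tau$, Minkowski's inequality and (8) give

$$\big(E(I(X_{\tau+\zeta})-I(X_\tau))^2\big)^{1/2}\le\sum_{k\ge0}\Pr[\zeta>k]^{1/2}\le1+4\sum_{l\ge0}(1-a^4)^{l/2}\le\sigma:=9a^{-4}. \tag{9}$$

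In particular $\sum_j\pi(i,j)(i-j)^2\le\sigma^2$. Merge the states $0$ and $1$, and apply Lemma 2.2 to $v(i)=(i-1)^+$. The expected number of records of $J$ is at least

$$\frac{2a^4(N-1)^2}{(N+1)\sigma^2}\ge\frac{a^4N}{2\sigma^2}.$$

Finally, time $0$ and the advances start $A+1$ consecutive time intervals. Consider one that starts at $\tau$. The records of $J$ at marked times in it after $\tau$ are distinct integers between $I(X_\tau)$ and $I(X_{\tau+\zeta})$. By (9), the interval contains on average at most $\sigma+2\le3\sigma/2$ records of $J$, given the past at $\tau$. Therefore

$$EA+1\ge\frac{a^4N}{3\sigma^3}=3^{-7}a^{16}N.\qquad\square$$

### 4.2. EFFECTS OF ACCURACY

We place the balls along a generalized Koch curve. Assouad (1983, Proposition 4.4) proved that for $1<s<k$ there are a map $\varphi:[0,1]\to\mathbb R^k$ and a constant $C$ with

$$C^{-1}|t-t'|^{1/s}\le\|\varphi(t)-\varphi(t')\|\le C|t-t'|^{1/s}\qquad\text{for all }t,t'. \tag{10}$$

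For $s=1$ a segment has this property.

**THEOREM 4.2.** *Let $0<\alpha<\infty$. For small $\varepsilon$,*

$$\mathcal R_\alpha(S,\varepsilon)\gtrsim\varepsilon^{-s}(\ln(1/\varepsilon))^{-s-16},$$

*where $s=d/3$ if $S$ is a polytope and $d\ge3$, and $s=(d-1)/3$ if $S$ is any convex body and $d\ge4$.*

*Proof.* For small $\rho$ we construct a path with $N\asymp\rho^{-s}$ and $a\gtrsim1/\ln N$. Proposition 4.1 with $\rho=C\varepsilon\ln(1/\varepsilon)$ then gives the theorem.

Let $S$ be a polytope. Choose a face of dimension $d-2$, and let $a_1,a_2$ be the signed distances to the two facet hyperplanes containing it. Either $1<d/3<d-2$, or $d=3$ and $s=1$. So there is a curve (10) in the relative interior of this face. Let $z_i$ project orthogonally onto $\varphi(i/N)$, with

$$(a_1(z_i),a_2(z_i))=\begin{cases}(10\rho,20\rho)&\text{for even } i,\\(20\rho,10\rho)&\text{for odd } i.\end{cases}$$

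Take $N$ to be the integer part of a sufficiently small multiple of $\rho^{-s}$. Then the balls lie in $S$, and

$$\|z_i-z_j\|\ge8\rho|i-j|^{1/s},\qquad\|z_i-z_{i+1}\|\lesssim\rho. \tag{11}$$

By (2), $Q(x,B_j)\lesssim|i-j|^{-3}$ for $x\in B_i$ and $j\ne i$. So (ii) holds with $\theta\asymp\ln N$.

Let $x$ and $y$ lie in consecutive balls. From $x$ to $y$, one of $a_1,a_2$ falls by at least $6\rho$ to at most $12\rho$. The other does the same from $y$ to $x$. Hence $\ell(x,y)\le5\|x-y\|\lesssim\rho$ and $q(x,y)\gtrsim\rho^{-d}$. This is (i) with $a\gtrsim1/\ln N$.

For a general convex body, take a curve (10) in the interior of $S$ and put $z_i=\varphi(i/N)$, with $N\asymp\rho^{-s}$ chosen so that (11) holds. All chords meeting the balls have length $\gtrsim1$, so there $q(x,y)\asymp\|x-y\|^{1-d}$. For $x\in B_i$ we get $Q(x,B_j)\lesssim\rho(1+|i-j|)^{-3}$, and $q\gtrsim\rho^{1-d}$ between consecutive balls. Take $\theta\asymp\rho\ln N$. □

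Theorems 3.5 and 4.2 together give the cube-root law.

**COROLLARY 4.3.** *For every polytope $S$ of dimension $d\ge3$ and every $0<\alpha<\infty$,*

$$\lim_{\varepsilon\to0}\frac{\ln\mathcal R_\alpha(S,\varepsilon)}{\ln(1/\varepsilon)}=\frac d3.$$

REMARK. Changing $\alpha$ thus cannot improve the exponent, and no power-law schedule restores a logarithmic bound. Suppose that $\psi$ is positive and continuous, with $\psi(g)=O(g^\beta)$ as $g\to0$ for some $0<\beta\le1$. The same paths, with $\rho$ a large multiple of $\varepsilon^\beta\ln(1/\varepsilon)$, give $\mathcal R_\psi(S,\varepsilon)\ge\varepsilon^{-\beta d/3+o(1)}$ on these polytopes.

At temperature zero a vertex alone produces many more records.

**THEOREM 4.4.** *For every polytope $S$ of dimension $d\ge2$ and small $\varepsilon$, $\ \mathcal R_\infty(S,\varepsilon)\asymp\varepsilon^{-d}$.*

*Proof.* The upper bound holds because each iteration enters $S_\varepsilon$ with probability $\gtrsim\varepsilon^d$.

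For the lower bound, put a vertex at the origin. Choose a unit vector $u$ and $\beta>0$ with $\langle u,x\rangle\ge\beta\|x\|$ on $S$, and fix an interior point $z$. Let

$$\Delta(x)=\min\{\|x-z\|,\ 2\varepsilon+\langle u,x\rangle\}.$$

Start at $x_0=C\varepsilon z$, which is admissible for large $C$. Let $\tau$ be the entrance time of the ball of radius $\Delta(x_0)\lesssim\varepsilon$ around $z$. Before $\tau$ the iterates are within $O(\varepsilon)$ of the origin and $G_n\ge2\varepsilon$. By (2), $E\tau\gtrsim\varepsilon^{-d}$. It remains to show that each iteration up to $\tau$ sets a record with probability $\gtrsim1$.

Let $x$ be the current point, with $h=\langle u,x\rangle$, which is almost surely positive. Consider the points $y\in S$ with

$$(1-\beta\gamma/2)h\le\langle u,y\rangle<h,\qquad\|y-x\|\ge\gamma h.$$

All of them are improvements. The first condition defines a set of volume $\gtrsim\gamma h^d$, and the second removes volume $\lesssim\gamma^dh^d$. For a small constant $\gamma$, volume $\gtrsim h^d$ remains. Any point $y'$ on the chord through $x$ and such a $y$ satisfies

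$$\beta\|y'-x\|\le\langle u,y'\rangle+h\le2h+\tfrac\beta2\|y'-x\|.$$

So $\ell(x,y)\lesssim h$ and $q(x,y)\gtrsim h^{-d}$, as required. □

### 4.3. EFFECTS OF DIMENSION

The constants above depend on $d$. We now fix the accuracy, the diameter and the Lipschitz constant, and let only the dimension grow. The condition on $\alpha$ below covers C5, and it covers C1 for all large $d$.

**THEOREM 4.5.** *There are absolute constants $\varepsilon_0>0$ and $d_0$ with the following property. If $S$ is the unit ball, $d\ge d_0$, $0<\varepsilon\le\varepsilon_0$ and $d/4\le\alpha\le\infty$, then*

$$\mathcal R_\alpha(S,\varepsilon)\ge\varepsilon^{-d/16}.$$

*Proof.* Put $s=\varepsilon^{1/4}$, $\rho=s^3$, $k=\lfloor d/3\rfloor$ and $M=\lfloor(4s)^{-k}\rfloor$. By comparison of volumes, the ball of radius $1/4$ in $\mathbb R^k$ contains $s$-separated points $y_1,\dots,y_M$. In $(\mathbb R^k)^3\subset\mathbb R^d$ consider the polygonal line

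$$(y_1,y_1,y_1)\to(y_2,y_1,y_1)\to(y_2,y_2,y_1)\to(y_2,y_2,y_2)\to\dots\to(y_M,y_M,y_M).$$

It lies within $1/2$ of the origin, its segments have lengths in $[s,1/2]$, and adjacent segments are perpendicular. Given two nonadjacent segments, one of the three blocks is constant on both and takes different values on them. They are therefore at distance at least $s$.

Divide each segment into equal pieces of length between $6\rho$ and $12\rho$, and let $z_0,\dots,z_N$ be the division points. The balls $B_i$ are disjoint subsets of $S$, and $M\le N\le M/\rho$.

In (ii), the indices on the same or an adjacent segment contribute at most $1+(6\rho)^{-2}$. For every other $j$, (2) gives $Q(x,B_j)\le(4\rho/s)^d$. These indices contribute at most

$$2N^3(4s^2)^d\le2\rho^{-3}s^d.$$

So (ii) holds with $\theta=\rho^{-2}$ when $d\ge4$ and $s$ is small.

In (i) we have $\|x-y\|\le15\rho$ and $\ell(x,y)\le2$, whence

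$$|C_0|\,q(x,y)\ge\frac{\rho}{d\,15^{d-1}}\ge30^{-d}\rho.$$

Thus we may take $a=30^{-d}s^9$.

For small $\varepsilon_0$ we have $\rho\ge32\varepsilon\ln(2/\rho)$, so Proposition 4.1 applies. It gives

$$\mathcal R_\alpha(S,\varepsilon)\ge3^{-7}\,30^{-16d}\,s^{144}\big\lfloor(4s)^{-\lfloor d/3\rfloor}\big\rfloor-2.$$

For $d\ge2000$ we have $\lfloor d/3\rfloor-144\ge d/4+d/100$. The right side then exceeds $s^{-d/4}=\varepsilon^{-d/16}$ once $s$ is below an absolute constant. □

## 5. Concluding Remarks

On the problem class for which Pure Adaptive Search sets linearly many records in the dimension, Hide-and-Seek can set exponentially many. The adaptive schedule nevertheless has a provable effect. On every polytope of dimension at least three, it lowers the worst-case exponent from $d$ to exactly $d/3$. The linear bounds for exact sampling therefore depend on the exactness of the samples and not only on the choice of temperature.

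These are worst-case results. The hard objectives depend on $\varepsilon$ and have very small increments between records, and the constants in Theorem 4.5 are far from practical sizes. There is no conflict with the linear growth that Romeijn and Smith observed on their test problem.

We have not treated their schedules C2–C4. For convex bodies other than polytopes, with $d\ge4$, we have located the exponent only within an interval of length $1/2$. Its exact value there remains open, as does its value for polygons.
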